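# Instance-optimal Risk-sensitive Bandits: Finite-horizon Lower Bounds and Gap-free Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bandit is scored by a distortion riskmetric, the best policy may mix the arms. Tatlı et al. (2025a) bounded the regret in terms of a discretization gap, obtained better bounds in several cases when the learner is told that gap, and left lower bounds open. For concave distortions, we prove lower bounds for individual instances at finite horizons, and we meet them with policies that are told no gap.

For smooth distortions, including Gini deviation, and arbitrary arms on $[0,1]$, the horizon needed for regret $\varepsilon$ is governed by an explicit width of the set of $\varepsilon$-optimal mixtures. One convex-programming policy matches the local minimax regret of every instance, up to a constant factor, an additive $\tilde O(1/T)$ term, and a factor $O(K^3\log T)$ in the horizon. The formula reveals a $T^{-2/3}$ regime where a solitary optimum turns into a mixture. A second policy gives a similar guarantee for every concave distortion, kinks included, when the arms have full support on a finite alphabet. Without concavity such guarantees fail by a polynomial factor in $T$.

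## 1 MOTIVATION & OVERVIEW

A distortion riskmetric (DR) scores a reward distribution by integrating a function $h$ of its tail probabilities. Concave choices of $h$ give conditional value-at-risk (CVaR), the dual power and quadratic measures, Gini deviation and mean-median deviation. For such objectives, a mixture of arms can be strictly better than every single arm. Mixtures form a continuum, so there is no second-best decision, and the usual gap does not measure how hard an instance is.

**Risk-sensitive bandits.** Tatlı et al. (2025a,b) restore a gap by placing a grid on the mixtures. They analyze an explore-then-commit policy that is given the grid's gap and an upper-confidence-bound (UCB) policy that is not. The first has the better guarantee in several cases, which they attribute to its knowledge of the instance. This raises two questions. How much regret does a given instance force at a given horizon? Must the learner know the instance to achieve that regret?

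**Contributions.** We compare with a policy that is told the whole instance and only has to perform well on the instances it cannot distinguish from it.

1. For smooth instances, we give an explicit lower bound and a policy that meets it (Theorems 1 and 2). This covers all arm distributions when $h'$ is Lipschitz. It also covers all Lipschitz concave $h$ when the arms have densities bounded below.
2. For every concave $h$ and fully supported arms on a finite alphabet, we give a second lower bound and a second policy that meets it (Theorems 3 and 4).
3. For one non-concave $h$, we exhibit two instances on which the informed policy has regret zero, while every policy has regret $\Omega(T^{-1/3})$ on one of them (Theorem 5).

The positive results assume no gap, no strong concavity, no uniqueness of the optimum and no lower bound on its weights. Table 1 lists some consequences.

**Table 1.** Common order of the lower and upper bounds for fixed $K$, up to logarithmic factors and an additive $1/T$. The first four rows have two arms, with noise level $\sigma_2$ of order one (Appendix G).

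| DR | Instance | Regret |
|---|---|---|
| Mean | gap $\delta$ | $\min\{T^{-1/2},(\delta T)^{-1}\}$ |
| Gini deviation | slope $\delta$, curvature $\Gamma$ | $\min\{T^{-1/2},(\delta T)^{-1},(\Gamma T^2)^{-1/3}\}$ |
| Any, smooth instance | solitary optimum, growth of order $r\ge1$ | $T^{-r/(2r-1)}$ |
| Any, smooth instance | interior optimum, growth of order $r\ge2$ | $T^{-r/(2r-2)}$ |
| Gini deviation | Bernoulli means on both sides of $1/2$ | $T^{-1}$ |
| Mean-median deviation | Bernoulli means in $(0,1)$ on both sides of $1/2$ | $T^{-1/2}$ |

**Key observation.** The quantity that replaces the gap is the range of the *square root* of an arm's weight over the near-optimal mixtures. An arm with weight $\alpha_i$ is known to accuracy $(T\alpha_i)^{-1/2}$. Changing its weight by $d\alpha_i$ therefore has an unresolved effect of order $d\alpha_i/\sqrt{T\alpha_i}$, which integrates to a difference of square roots.

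**Technical challenge.** A pull cannot be undone, but its cost depends on which other arms are pulled later. Regret thus cannot be charged to individual pulls. We prove instead that no arm is explored beyond a fraction of the weight it has in some near-optimal mixture. The remaining rounds can then compensate for the exploration.

**Organization.** Section 2 gives the framework, Section 3 the algorithms and Section 4 the guarantees. The appendices contain the proofs.

## 2 INSTANCE-CENTRIC FRAMEWORK

**Bandit model.** An instance $\nu$ consists of $K\ge2$ reward distributions $F_i$ on $[0,1]$. We identify each with its tail function $S_i(x)=F_i((x,1])$. For $\alpha$ in the simplex $\Delta^{K-1}$, write $S_\alpha=\sum_i\alpha_iS_i$. A policy $\pi$ knows the horizon $T$ and pulls arm $i$ a total of $\tau_i$ times. The law of its history is $\mathbb P^\pi_\nu$. The norm $\|\cdot\|$ is the supremum norm.

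**Distortion riskmetric.** Unless stated otherwise, $h$ is concave and $1$-Lipschitz on $[0,1]$, with $h(0)=0$. Other Lipschitz constants are handled by scaling. We extend $h$ linearly to $\mathbb R$ using its end slopes, and $h'$ denotes the right derivative. The DR is
$$U(y)=\int_0^1h(y(x))\,dx .$$
It is concave and $1$-Lipschitz on bounded measurable functions.

**Oracle policy and regret.** Let $\alpha^\star$ maximize $V(\alpha)=U(S_\alpha)$, with value $V^\star$. The sub-optimality $R_\nu(\alpha)=V^\star-V(\alpha)$ is convex and lies in $[0,1]$. We omit $\nu$ when it is clear. As in Tatlı et al. (2025a), the regret is
$$\mathfrak R^\pi_\nu(T)=\mathbb E^\pi_\nu\,R_\nu(\tau/T).$$

A policy designed for $\nu$ could simply play $\alpha^\star$. To get a meaningful benchmark, we also hold it responsible for the instances that its own data cannot rule out. Write $\nu'\ll\nu$ if each arm of $\nu'$ is absolutely continuous with respect to the same arm of $\nu$.

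**Definition 1 (Local minimax regret).**
$$\mathfrak L_\nu(T)=\inf_\pi\ \sup\Big\{\mathfrak R^\pi_{\nu'}(T):\ \nu'\ll\nu,\ \ \mathrm{TV}\big(\mathbb P^\pi_\nu,\mathbb P^\pi_{\nu'}\big)\le\tfrac12\Big\}.$$

The policy in the infimum may depend on $\nu$ in any way. In particular, it knows all gaps and supports.

**Smooth instances.** Put $\phi_\alpha=h'(S_\alpha)$.

**Definition 2.** An instance is *$\Lambda$-smooth*, where $\Lambda\ge1$, if for all $\alpha$ and all bounded measurable $u$,
$$U(S_\alpha+u)\ge V(\alpha)+\int_0^1\phi_\alpha u-\Lambda\|u\|^2. \tag{1}$$

**Lemma 1.** *If $h'$ is $2\Lambda$-Lipschitz, every instance is $\Lambda$-smooth. If every arm has density at least $\kappa$ on $[0,1]$, the instance is $(4/\kappa)$-smooth for every $h$.*

The first case includes the mean, the dual power and quadratic measures, and Gini deviation $h(u)=u(1-u)$, for which $\Lambda=1$. The second also includes CVaR and mean-median deviation.

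For a function $\phi$, let $g_\phi(x)=\int_0^x\phi$, so that $\mathbb E_{F_i}g_\phi=\int\phi S_i$. Let $\phi^\star=\phi_{\alpha^\star}$ and $g=g_{\phi^\star}$. Up to a constant, $g$ is the influence function of the DR at the optimal mixture. Let $\sigma_i$ be its standard deviation under $F_i$.

**Definition 3 (Mixture width).** Let $G_\varepsilon=\{\alpha:R(\alpha)\le\varepsilon\}$. Let $\overline\alpha_i$ and $\underline\alpha_i$ be the largest and smallest values of $\alpha_i$ on $G_\varepsilon$. Define
$$W_\nu(\varepsilon)=\max_i\ \sigma_i\Big(\sqrt{\overline\alpha_i}-\sqrt{\underline\alpha_i}\Big),\qquad N_\nu(\varepsilon)=\frac{W_\nu(\varepsilon)^2}{\varepsilon^2}.$$

**Non-smooth instances.** Condition (1) can fail when a kink of $h$ meets a discrete distribution. For this case, fix a known alphabet $x_0<\dots<x_d$. We identify an arm with the vector $(S(x_0),\dots,S(x_{d-1}))\in\mathbb R^d$, so that
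$$U(y)=x_0h(1)+\sum_{k<d}(x_{k+1}-x_k)\,h(y_k).$$
An instance is *$\kappa$-supported* if every arm gives every letter mass at least $\kappa$. For $\xi\in(\mathbb R^d)^K$ and $v\in\mathbb R^K$, write $\xi_v=\sum_iv_i\xi_i$, and let $R_\xi(a)=\max_\beta U(\xi_\beta)-U(\xi_a)$.

**Definition 4 (Robust sub-optimality).**
$$\mathfrak D_\nu(\rho)=\inf_{a\in\Delta^{K-1}}\ \sup\Big\{R_\xi(a):\ \xi\in(\mathbb R^d)^K,\ \ \sqrt{a_i}\,\|\xi_i-S_i\|\le\rho\ \text{ for all }i\Big\}.$$

## 3 GAP-FREE ALGORITHMS

**Overview.** Assume $T\ge2K$. Both algorithms pull each arm once, explore adaptively, and then commit. Let $n_i$ be the current number of pulls of arm $i$, and let $\hat S_i$ be its empirical tail function. Set
$$\ell=8\log(6KT^2),\qquad r_i=\sqrt{\ell/n_i},\qquad w_i=4Kn_i/T .$$
An arm is explored only while $w_i\le1$, so exploration takes at most $T/4+K$ rounds.

To *complete to* a mixture $\gamma\ge n/T$ means to finish with $\tau_i\ge\lfloor T\gamma_i\rfloor$ for every $i$. This rounding changes $R$ by at most $K/T$.

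### 3.1 Optimism Then Compensation for Mixtures (RS-OTC-M)

**Index.** Let $h^\circ(s)=\max_{u\in[0,1]}\{h(u)-su\}$. For measurable $\phi$ with values in $[h'(1),h'(0)]$, put
$$\Psi(y,\phi)=\int_0^1\big(h^\circ(\phi)+\phi y\big).$$
Then $U(y)=\min_\phi\Psi(y,\phi)$, and the minimum is attained at $\phi=h'(y)$.

Let $\hat\sigma_i(\phi)$ be the standard deviation of $g_\phi$ under the empirical distribution of arm $i$. With $A=256K\Lambda$, define
$$\hat c_i(\phi)=\hat\sigma_i(\phi)r_i+Ar_i^2,\qquad I(\alpha)=\min_\phi\Big\{\Psi(\hat S_\alpha,\phi)+2\sum_i\alpha_i\hat c_i(\phi)\Big\}. \tag{2}$$

**Algorithm 1 (RS-OTC-M).** Input: $T$ and $\Lambda$.

1. Pull each arm once.
2. Choose $\beta\in\arg\max I$. Let $\hat\phi$ attain the minimum in (2) at $\beta$, and put $\hat c_i=\hat c_i(\hat\phi)$.
3. Call arm $i$ *under-sampled* if $\beta_i>w_i$. If such arms exist, pull the one with the largest $\beta_i\hat c_i$ and return to step 2.
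4. Otherwise, complete to a maximizer, over mixtures $\gamma\ge n/T$, of
$$J(\gamma)=I(\gamma)-8\sum_i(\gamma_i-\beta_i)_+\hat c_i .$$

**Discussion.** By Jensen's inequality, $\phi$ may be taken constant between consecutive observed rewards. Steps 2 and 4 are therefore finite-dimensional convex–concave problems, and no grid of mixtures is needed. When $h'$ is Lipschitz, $\Lambda$ depends on $h$ alone. Step 3 gives priority to the under-sampled arm that contributes most to the uncertainty of the optimistic mixture.

### 3.2 Consensus Sampling for Mixtures (RS-CON-M)

The second algorithm is for a finite alphabet. It pulls an arm only if every plausible instance can afford the pull. Set
$$\rho=64\sqrt{K^3\ell/T},\qquad \eta=\rho/16 .$$
For each instance $\mu$ on the alphabet, let $\varepsilon^\mu=\mathfrak D_\mu(\rho)+1/T$. Fix a mixture $a^\mu$ at which the supremum in Definition 4 is at most $\varepsilon^\mu$.

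The confidence set $\mathcal C$ consists of the instances $\mu$ that have satisfied $\|\mu_i-\hat S_i\|\le r_i$, for all $i$, at every step so far. It shrinks over time.

**Safe arms.** Let $\mu\in\mathcal C$ and $a=a^\mu$. A mixture $\gamma$ is a *$k$-substitute* for $\mu$ if
$$U(\xi_\gamma)\ge U(\xi_a)-k\varepsilon^\mu\quad\text{for all }\xi\in\mathcal C\text{ with }\|\xi_a-\mu_a\|\le2\eta. \tag{3}$$
Arm $j$ is *$k$-safe* for $\mu$ if some $k$-substitute has $\gamma_j\ge w_j$.

**Algorithm 2 (RS-CON-M).** Input: $T$ and the alphabet.

1. Pull each arm once. If $\mathcal C$ ever becomes empty, finish arbitrarily.
2. While some arm is $3(K+1)$-safe for every $\mu\in\mathcal C$, pull such an arm.
3. Complete to a minimizer of $\sup_{\xi\in\mathcal C}R_\xi(\gamma)$ over mixtures $\gamma\ge n/T$.

**Discussion.** This algorithm establishes what is statistically possible. We make no claim about its running time.

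## 4 REGRET ANALYSIS

The superscripts $\mathrm O$ and $\mathrm C$ denote Algorithms 1 and 2. The letters $c$ and $C$ denote positive absolute constants.

**Theorem 1 (Lower bound, smooth instances).** *Let $\nu$ be $\Lambda$-smooth and let $\varepsilon>0$. If $\Lambda/\varepsilon\le T\le N_\nu(\varepsilon)/48^2$, then $\mathfrak L_\nu(T)\ge\varepsilon/8$.*

**Theorem 2 (RS-OTC-M).** *Let $\nu$ be $\Lambda$-smooth and let $\varepsilon>0$. If*
$$T\ge CK^3\ell\,\big(N_\nu(\varepsilon)+\Lambda/\varepsilon\big),$$
*then $\mathfrak R^{\mathrm O}_\nu(T)\le90\,\varepsilon$.*

The algorithm is not given $\varepsilon$, so the two theorems combine.

**Corollary 1 (Instance optimality, smooth instances).** *Let $T'=\lfloor cT/(K^3\ell)\rfloor\ge1$. For every $\Lambda$-smooth $\nu$,*
$$\mathfrak R^{\mathrm O}_\nu(T)\le C\big(\mathfrak L_\nu(T')+\Lambda/T'\big).$$

*Proof.* Take $\varepsilon=\max\{9\mathfrak L_\nu(T'),\Lambda/T'\}$. Theorem 1 forces $N_\nu(\varepsilon)<48^2T'$. Theorem 2 then applies when $c$ is small enough. ∎

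We turn to distortions with kinks.

**Theorem 3 (Lower bound, finite alphabets).** *Let $\nu$ be $\kappa$-supported, and put $m=\lceil\log_2T\rceil+1$ and $q=1/(16K^2m)$. Then*
$$\mathfrak L_\nu(T)\ge q\Big[\mathfrak D_\nu\Big(\frac{\kappa q}{4K\sqrt T}\Big)-\frac1T\Big].$$

**Theorem 4 (RS-CON-M).** *For every instance $\nu$ on the alphabet,*
$$\mathfrak R^{\mathrm C}_\nu(T)\le7K\Big[\mathfrak D_\nu\Big(64\sqrt{K^3\ell/T}\Big)+\frac1T\Big].$$

**Proof sketch.** Different plausible instances might be able to afford only different arms. Consider the arm on which their preferred mixtures disagree most, measured in standard errors. If every instance wants more of that arm, it is safe. Otherwise, some instance tolerates a perturbation of that arm large enough to imitate its whole disagreement with another instance. One of the two can then adopt the other's mixture, and we remove it. Repeating this step yields either a common safe arm or a mixture that the data already justify.

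Since $\mathfrak D_\nu$ is nondecreasing, Theorems 3 and 4 give the following.

**Corollary 2 (Instance optimality, finite alphabets).** *Let $T'=\lfloor c\kappa^2T/(K^9\log^3T)\rfloor\ge1$. For every $\kappa$-supported $\nu$,*
$$\mathfrak R^{\mathrm C}_\nu(T)\le CK^3\log T\,\big(\mathfrak L_\nu(T')+1/T'\big).$$

These two proofs use only that $U$ is concave and Lipschitz, so they apply to any such functional. They also cover non-Lipschitz concave $h:[0,1]\to[0,1]$, such as the proportional hazard transform and Wang's right-tail deviation, provided $\kappa$ is known. To see this, replace $h$ by its chords on $[0,\kappa/2]$ and $[1-\kappa/2,1]$. The new function is $(2/\kappa)$-Lipschitz. It gives the same regret on all $(\kappa/2)$-supported instances, and Theorem 3 uses no others. The only change in Corollary 2 is a factor $2/\kappa$ on the term $1/T'$.

Concavity cannot simply be dropped.

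**Theorem 5 (Non-concave distortions).** *Let $h(u)=\min\{u,|u-\frac12|,\frac18\}$. For every $T$, there are two-armed Bernoulli instances $\nu^-$ and $\nu^+$, with means in $[0.3,0.7]$, such that:*

1. *$\mathfrak L_{\nu^\pm}(T')=0$ for all $T'\ge1200\,T^{2/3}$;*
2. *every policy has $\max_\pm\mathfrak R^\pi_{\nu^\pm}(T)\ge T^{-1/3}/80$.*

**Regret bounds for important cases.** Consider Gini deviation with two arms, labeled so that $\alpha_2^\star\le1/2$. As a function of the weight $t$ of arm 2,
$$V(t)=V(0)+V'(0)\,t-\Gamma t^2,\qquad \Gamma=\int(S_1-S_2)^2 .$$
The optimum is solitary when $V'(0)<0$ and a mixture when $V'(0)>0$. With $\delta=|V'(0)|$, the regret has order $1/(\delta T)$ on both sides of this transition. Close to the transition, it saturates at $(\Gamma T^2)^{-1/3}$.

For an example with $\delta=0$, let arm 1 be uniform, and let arm 2 put mass $1/3$ at $0$ and $2/3$ at $1/2$. Here $g(x)=x^2-x$ has mean $-1/6$ under both arms, and the rate is $T^{-2/3}$.

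More generally, suppose a smooth instance has $R(\alpha)\ge\Gamma\|\alpha-\alpha^\star\|^2$. Then $N_\nu(\varepsilon)\le\Gamma^{-1/2}\varepsilon^{-3/2}$. For fixed $K$, Theorem 2 gives regret $\tilde O((\Gamma T^2)^{-1/3}+\Lambda/T)$ wherever $\alpha^\star$ lies in the simplex.

**Relevance to the existing literature.** Agrawal and Devanur (2014) obtain $\tilde O(T^{-1/2})$ regret for concave objectives. The closest fast rates are those of Berthet and Perchet (2017). For smooth objectives, they obtain $\tilde O(1/T)$ at a vertex optimum with strict gaps and at a strongly concave interior optimum. Their lower bounds are worst-case over classes, and their $T^{-2/3}$ lower bound concerns a different feedback model. Carrasco and Cholaquidis (2026) use influence functions as gradients in mirror ascent. Cassel et al. (2018) and Chang (2026) compare with the best solitary arm. Wagenmaker and Foster (2023) approach the asymptotic instance-optimal constant in finite time, for additive rewards and a unique optimal decision.

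Several ingredients have precedents:

- Definition 1 follows the local minimax viewpoint of Cai and Low (2015) and Chatterjee et al. (2016).
- Definition 4 is an analogue, at a single instance, of the constrained decision-estimation coefficient (Foster et al., 2023).
- Balancing the width of a near-optimal set against its level is the localization idea of Bartlett et al. (2005).
- The bonus in (2) follows Audibert et al. (2009).
- Theorem 5 adapts the commitment argument behind the $T^{-1/3}$ rate in mean-variance bandits (Sani et al., 2012; Vakili and Zhao, 2016).

## 5 CONCLUDING REMARKS

In both concave settings studied here, knowing the instance is worth only factors polynomial in $K$ and $\log T$ (and in $1/\kappa$ on finite alphabets), apart from an additive term of order $1/T$. For a non-concave distortion, it can be worth a power of $T$. We have not optimized the powers of $K$, and we have assumed bounded rewards. Instance optimality for kinked distortions with completely arbitrary arms remains open, as does an efficient version of Algorithm 2.

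# Supplementary Materials

## A Auxiliary Lemmas

We generate an i.i.d. sequence of rewards for each arm in advance. Each pull reveals the next entry of that arm's sequence.

**Proof of Lemma 1.** The first claim is Taylor's inequality. For the second, let $r=\|u\|$. By concavity, for every real $s$,
$$h(s+u(x))\ge h(s)+h'(s)u(x)-r\,[h'(s-r)-h'(s+r)].$$
The bracket is nonnegative, and its integral over $s\in\mathbb R$ is at most $4r$. Since $S_\alpha$ decreases at rate at least $\kappa$, the image of Lebesgue measure under $S_\alpha$ has density at most $1/\kappa$. Put $s=S_\alpha(x)$ and integrate over $x$. ∎

**Lemma 2 (Stability).** *In a $\Lambda$-smooth instance, for all $\alpha$ and $\phi$,*
$$\Psi(S_\alpha,\phi)\ge V(\alpha)+\frac{\|\phi-\phi_\alpha\|_1^2}{4\Lambda},\qquad \|\phi_\alpha-\phi^\star\|_1\le2\sqrt{\Lambda R(\alpha)}. \tag{4}$$

*Proof.* Combining $\Psi(S_\alpha+u,\phi)\ge U(S_\alpha+u)$ with (1) gives
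$$\Psi(S_\alpha,\phi)\ge V(\alpha)+\int(\phi_\alpha-\phi)u-\Lambda\|u\|^2 .$$
Optimizing over multiples of $u=\operatorname{sign}(\phi_\alpha-\phi)$ proves the first inequality.

Next, apply (1) at $\alpha^\star$ with $u=t(S_\alpha-S_{\alpha^\star})$, and let $t\downarrow0$. Optimality of $\alpha^\star$ gives $\int\phi^\star(S_\alpha-S_{\alpha^\star})\le0$, so $\Psi(S_\alpha,\phi^\star)\le V^\star$. The first inequality with $\phi=\phi^\star$ now gives the second. ∎

In particular, $g$ does not depend on the choice of $\alpha^\star$.

**Lemma 3 (Concentration).** *With probability at least $1-1/T$, for all $i$ and all $1\le n_i\le T$,*
$$\|\hat S_i-S_i\|\le r_i,\qquad\Big|\int\phi^\star(\hat S_i-S_i)\Big|\le\sigma_ir_i+r_i^2,\qquad|\hat\sigma_i(\phi^\star)-\sigma_i|\le r_i. \tag{5}$$

*Proof.* The range of $g$ has length at most one. Fix $i$ and $n=n_i$, and put $x=\ell/8$. Each of the following bounds fails with probability at most $2e^{-x}$:

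- $\|\hat S_i-S_i\|\le\sqrt{x/(2n)}$, by Massart (1990).
- The sample mean of $g$ is within $\sigma_i\sqrt{2x/n}+2x/(3n)$ of its expectation, by Bernstein's inequality.
- For $n\ge2$, the square root of the unbiased sample variance of $g$ is within $\sqrt{2x/(n-1)}$ of $\sigma_i$, by Maurer and Pontil (2009, Theorem 10).

The last bound gives $|\hat\sigma_i(\phi^\star)-\sigma_i|\le\sqrt{2x/n}+1/(2n)\le r_i$. For $n=1$ this conclusion is trivial. A union bound over $i$ and $n$ completes the proof. ∎

**Lemma 4 (Change of measure).** *Let $\nu'\ll\nu$ and $n\in[0,\infty)^K$ satisfy $\sum_in_i\chi^2(F_i'\|F_i)\le q^2$. Every event $E\subseteq\{\tau\le n\}$ of the history satisfies $|\mathbb P^\pi_\nu(E)-\mathbb P^\pi_{\nu'}(E)|\le q$. Consequently,*
$$\mathrm{TV}(\mathbb P^\pi_\nu,\mathbb P^\pi_{\nu'})\le q+1-\mathbb P^\pi_\nu(\tau\le n).$$

*Proof.* Such an event is determined by the policy's random seed and the first $\lfloor n_i\rfloor$ rewards of each arm $i$. The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ is subadditive over products, is at least $\mathrm{TV}^2$, and is at most $\chi^2$. This gives the first claim. For the second, intersect an arbitrary event with $\{\tau\le n\}$. ∎

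## B Proof of Theorem 1

**Two alternatives.** Let arm $j$ attain $W=W_\nu(\varepsilon)\ge48\varepsilon\sqrt T$, and set $t=1/(8\sqrt{T\overline\alpha_j})$. Define $\nu^\pm$ by changing only arm $j$:
$$dF_j^\pm=\Big(1\pm t\,\frac{g-\mathbb E_{F_j}g}{\sigma_j}\Big)dF_j .$$
Since $\sigma_j\sqrt{\overline\alpha_j}\ge W\ge48/\sqrt T$, we have $t\le\sigma_j$, so these are probability measures. Their $\chi^2$-divergence from $F_j$ is $t^2$. Their tail functions are $S_j\pm z$, where $\|z\|\le t$ and $\int\phi^\star z=t\sigma_j$. Write $V_\pm$ and $R_\pm$ for value and sub-optimality under $\nu^\pm$.

**No mixture is good for both.** For $\beta\in G_\varepsilon$, inequalities (1) and (4) give
$$V_\pm(\beta)\ge V^\star-\varepsilon\pm\beta_jt\sigma_j-2\sqrt{\Lambda\varepsilon}\,\beta_jt-\Lambda\beta_j^2t^2\ \ge\ V^\star-2\varepsilon\pm\beta_jt\sigma_j-\frac{\Lambda}{32T}.$$
Choose $\beta$ with $\beta_j=\overline\alpha_j$ for the plus sign and with $\beta_j=\underline\alpha_j$ for the minus sign. By concavity of $U$, every $\alpha$ satisfies $V_+(\alpha)+V_-(\alpha)\le2V(\alpha)\le2V^\star$. Hence
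$$R_+(\alpha)+R_-(\alpha)\ge t\sigma_j(\overline\alpha_j-\underline\alpha_j)-4\varepsilon-\frac{\Lambda}{16T}\ \ge\ \frac{W}{8\sqrt T}-5\varepsilon\ \ge\ \varepsilon. \tag{6}$$

**The policy cannot distinguish them.** Fix $\pi$. If $\mathfrak R_\nu^\pi(T)\ge\varepsilon/4$, we are done. Otherwise, Markov's inequality shows that $E=\{\tau_j\le T\overline\alpha_j\}$ has $\mathbb P^\pi_\nu(E)\ge3/4$. Lemma 4 applies with $q=1/8$, so both alternatives are admissible in Definition 1.

By (6), for one of the two signs, the event $E\cap\{R_\pm(\tau/T)\ge\varepsilon/2\}$ has $\mathbb P_\nu^\pi$-probability at least $3/8$. Under the corresponding alternative, it has probability at least $1/4$. The regret there is at least $\varepsilon/8$. ∎

## C Proof of Theorem 2

We may assume $\varepsilon\le1$. Work on the event (5). Write $W=W_\nu(\varepsilon)$ and $\theta^2=4K\ell/T$, so that $r_i=\theta/\sqrt{w_i}$. For $C$ large enough, the hypothesis gives
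$$2\theta W+A\theta^2\le\frac{\varepsilon}{384K},\qquad\frac{K+1}{T}\le\varepsilon. \tag{7}$$
Also $\overline\alpha_i\ge\varepsilon$ for every $i$, because moving a fraction $\varepsilon$ of $\alpha^\star$ to arm $i$ costs at most $\varepsilon$.

### C.1 The index

Define
$$c_i=\sigma_ir_i+Ar_i^2,\qquad Q(\alpha)=\sum_i\alpha_ir_i^2,\qquad b_i(\phi)=\int\phi(\hat S_i-S_i)+2\hat c_i(\phi),\qquad b_i=b_i(\phi^\star).$$
By (5), $|b_i-2c_i|\le\sigma_ir_i+3r_i^2\le c_i$, so $c_i\le b_i\le3c_i$.

In the norm $\|\cdot\|_1$, the map $\hat\sigma_i(\cdot)$ is $\frac12$-Lipschitz, and so $b_i(\cdot)$ is $2r_i$-Lipschitz. Thus $\alpha\cdot b(\cdot)$ is $2\sqrt{Q(\alpha)}$-Lipschitz.

The objective in (2) equals $\Psi(S_\alpha,\phi)+\alpha\cdot b(\phi)$. Put $s=\|\phi-\phi_\alpha\|_1$. By (4), the objective exceeds its value at $\phi_\alpha$ by at least $s^2/(4\Lambda)-2s\sqrt{Q(\alpha)}$. Therefore every minimizer has $s\le8\Lambda\sqrt{Q(\alpha)}$, and
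$$-4\Lambda Q(\alpha)\le I(\alpha)-V(\alpha)-\alpha\cdot b(\phi_\alpha)\le0 .$$
The second part of (4) gives
$$|\alpha\cdot(b(\phi_\alpha)-b)|\le4\sqrt{\Lambda Q(\alpha)R(\alpha)}\le\tfrac12R(\alpha)+8\Lambda Q(\alpha).$$
Hence, for every $\alpha$,
$$\big|I(\alpha)-V^\star+R(\alpha)-\alpha\cdot b\big|\le\tfrac12R(\alpha)+12\Lambda Q(\alpha). \tag{8}$$

Now fix one execution of step 2, with maximizer $\beta$. Put
$$Z_i=(\beta_i-\underline\alpha_i)_+\sigma_ir_i+A\beta_ir_i^2,\qquad Z=\sum_iZ_i,$$
$$P(\gamma)=\sum_i(\gamma_i-\beta_i)_+c_i,\qquad B=V^\star+\beta\cdot b .$$
Every $\gamma$ satisfies $AQ(\gamma)\le Z+P(\gamma)$ and $(\gamma-\beta)\cdot b\le3P(\gamma)$. If $\gamma\in G_\varepsilon$, then $(\beta_i-\gamma_i)_+c_i\le Z_i$, so $(\gamma-\beta)\cdot b\ge P(\gamma)-3Z$. Since $12\Lambda\le A/2$, inequality (8) yields
$$I(\gamma)\le B-\tfrac12R(\gamma)+\tfrac72P(\gamma)+\tfrac12Z\qquad\text{for all }\gamma, \tag{9}$$
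$$I(\gamma)\ge B-\tfrac32R(\gamma)+\tfrac12P(\gamma)-\tfrac72Z\qquad\text{for }\gamma\in G_\varepsilon. \tag{10}$$
Using $I(\gamma)\le I(\beta)$ and $P(\beta)=0$, we obtain
$$R(\beta)+P(\gamma)\le3R(\gamma)+8Z\qquad\text{for }\gamma\in G_\varepsilon. \tag{11}$$
Taking $\gamma=\alpha^\star$ shows $R(\beta)\le8Z$.

It remains to compare $\hat c_i$ with $c_i$. The bounds above give $|\hat\sigma_i(\hat\phi)-\sigma_i|\le r_i+\zeta$, where $\zeta=4\Lambda\sqrt{Q(\beta)}+\sqrt{\Lambda R(\beta)}$. Since $\zeta r_i\le Ar_i^2/4+\zeta^2/A$,
$$|\hat c_i-c_i|\le\frac{c_i}2+\omega,\qquad\text{where }\ \omega=\frac{\zeta^2}{A}\le\frac{16\Lambda Q(\beta)+R(\beta)}{128K}\le\frac{9Z}{128K}. \tag{12}$$

### C.2 No arm is over-explored

**Lemma 5.** *Suppose that no arm is under-sampled, or that the arm $j$ chosen in step 3 has $\overline\alpha_j\le w_j/2$. Then $Z\le\varepsilon/40$ and $\beta\in G_\varepsilon$.*

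*Proof.* Let $\lambda=1+R(\beta)/\varepsilon$. By convexity, $\alpha^\star+(\beta-\alpha^\star)/\lambda\in G_\varepsilon$. Therefore
$$\beta_i-\underline\alpha_i\le\lambda(\overline\alpha_i-\underline\alpha_i),\qquad\beta_i\le\lambda\overline\alpha_i .$$
We claim that
$$\min\{\beta_i,\overline\alpha_i\}\le w_i\quad\Longrightarrow\quad Z_i\le\lambda(2\theta W+A\theta^2)\le\frac{\varepsilon+R(\beta)}{384K}. \tag{13}$$
If $\overline\alpha_i\le w_i$, this follows from $r_i\le\theta/\sqrt{\overline\alpha_i}$ and
$$\frac{\overline\alpha_i-\underline\alpha_i}{\sqrt{\overline\alpha_i}}\le2\Big(\sqrt{\overline\alpha_i}-\sqrt{\underline\alpha_i}\Big).$$
If instead $\beta_i\le w_i<\overline\alpha_i$, it follows from $\beta_ir_i^2\le\theta^2$ and
$$\frac{(\beta_i-\underline\alpha_i)_+}{\sqrt{w_i}}\le2\Big(\sqrt{\beta_i}-\sqrt{\underline\alpha_i}\Big)_+\le2\Big(\sqrt{\overline\alpha_i}-\sqrt{\underline\alpha_i}\Big).$$

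The bound (13) covers every arm that is not under-sampled, and it covers $j$. Since $\beta_j>w_j\ge2\underline\alpha_j$, we have $\beta_jc_j\le2Z_j$. For any other under-sampled arm $i$, the choice of $j$ and (12) give
$$Z_i\le\beta_ic_i\le2\beta_j\hat c_j+2\beta_i\omega\le3\beta_jc_j+2\omega\le6Z_j+2\omega .$$
Summing over the arms,
$$Z\le\frac{\varepsilon+R(\beta)}{64}+2K\omega\le\frac{\varepsilon+17Z}{64}.$$
Thus $Z\le\varepsilon/47$ and $R(\beta)\le8Z\le\varepsilon$. ∎

Every arm $j$ pulled in step 3 must therefore satisfy $\overline\alpha_j>w_j/2$. Otherwise Lemma 5 would give $\beta\in G_\varepsilon$, contradicting $\beta_j>w_j>\overline\alpha_j$. So just before the pull,
$$\overline\alpha_j>2Kn_j/T\ge K(n_j+1)/T .$$
The initial pulls are covered by $\overline\alpha_i\ge\varepsilon\ge K/T$. Hence $n_i/T\le\overline\alpha_i/K$ for all $i$ when exploration ends.

For each $i$, choose a point of $G_\varepsilon$ with $i$-th coordinate $\overline\alpha_i$. Their average $\bar\gamma$ lies in $G_\varepsilon$ and satisfies $\bar\gamma\ge n/T$.

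### C.3 The final mixture

At step 4, Lemma 5 gives $Z\le\varepsilon/40$. By (12), the penalty in $J(\gamma)$ lies between $4P(\gamma)-Z/2$ and $12P(\gamma)+Z/2$. Let $\hat\gamma$ be the chosen mixture. By (9) and (10),
$$B-\tfrac32\varepsilon-12P(\bar\gamma)-4Z\ \le\ J(\bar\gamma)\ \le\ J(\hat\gamma)\ \le\ B-\tfrac12R(\hat\gamma)+Z .$$
By (11), $P(\bar\gamma)\le3.2\,\varepsilon$. Hence $R(\hat\gamma)\le81\varepsilon$. Rounding and the failure of (5) add at most $(K+1)/T\le\varepsilon$ to the regret. ∎

## D Proof of Theorem 3

Fix a policy. Let $M$ be its supremum in Definition 1, and fix $\varepsilon>M/q$. Put $p=1/(4Km)=4Kq$.

**Typical counts.** Start with $n_i=2^{m-1}\ge T$ for all $i$. While some $i$ with $n_i\ge1$ has
$$\mathbb P_\nu^\pi(\tau\le n,\ \tau_i>n_i/2)<p,$$
replace $n_i$ by $\lfloor n_i/2\rfloor$. There are at most $Km$ steps, and each lowers $\mathbb P^\pi_\nu(\tau\le n)$ by less than $p$. At the end,
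$$\mathbb P_\nu^\pi(\tau\le n)\ge\tfrac34,\qquad\mathbb P_\nu^\pi(\tau\le n,\ \tau_i>n_i/2)\ge p\ \text{ whenever }n_i\ge1. \tag{14}$$

**One mixture for all alternatives.** Let $\mathcal N$ be the set of $(\kappa/2)$-supported instances $\nu'$ with $\sum_in_i\chi^2(F'_i\|F_i)\le q^2$. By Lemma 4, each is admissible in Definition 1. Markov's inequality and Lemma 4 then give
$$\mathbb P_\nu^\pi\big(\tau\le n,\ R_{\nu'}(\tau/T)>\varepsilon\big)\le2q .$$
Fix $i$ with $n_i\ge1$, and consider the compact convex sets
$$\{\alpha\in\Delta^{K-1}:\ R_{\nu'}(\alpha)\le\varepsilon,\ \alpha_i\ge n_i/(2T)\},\qquad\nu'\in\mathcal N .$$
Any $K$ of them intersect, by (14) and $2Kq<p$. Helly's theorem in dimension $K-1$ gives a point common to all of them. Averaging these points over $i$ gives a mixture $\alpha$ such that $\alpha\ge n/(2KT)$ and $R_{\nu'}(\alpha)\le\varepsilon$ for all $\nu'\in\mathcal N$.

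**Comparison with $\mathfrak D$.** Let $\rho=\kappa q/(4K\sqrt T)$ and $s=(4\rho/\kappa)^2=q^2/(K^2T)$. Put $a=(1-Ks)\alpha+s\mathbf 1$, so that $a_i\ge\max\{s,\ n_i/(4KT)\}$.

Suppose $\sqrt{a_i}\|\xi_i-S_i\|\le\rho$ for all $i$. Each letter's mass changes by at most $2\rho/\sqrt{a_i}\le\kappa/2$, so $\xi$ is a $(\kappa/2)$-supported instance. There are at most $1/\kappa$ letters, so the $\chi^2$-divergence of arm $i$ is at most $4\rho^2/(\kappa^2a_i)=s/(4a_i)$. The sum of these divergences, weighted by $n_i$, is at most $K^2Ts=q^2$.

Thus $\xi\in\mathcal N$, and $R_\xi(a)\le\varepsilon+Ks\le\varepsilon+1/T$. This shows $\mathfrak D_\nu(\rho)\le\varepsilon+1/T$. Let $\varepsilon\downarrow M/q$ and take the infimum over policies. ∎

## E Proof of Theorem 4

Put $|v|_w=\max_i|v_i|/\sqrt{w_i}$. Any $\xi,\mu\in\mathcal C$ satisfy $\|\xi_i-\mu_i\|\le2r_i=\eta/(K\sqrt{w_i})$. Therefore
$$\|\xi_v-\mu_v\|\le\eta\,|v|_w\qquad\text{for all }v\in\mathbb R^K. \tag{15}$$

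Say that $\mu$ *wants* arm $j$ if $a_j^\mu>w_j$. A wanted arm is $0$-safe, with substitute $a^\mu$.

Say that $\mu$ is *anchored* if $|a^\mu|_w\le2$. By (15), the side condition in (3) then holds for every $\xi\in\mathcal C$.

We write $(a,\varepsilon)$ for $(a^\mu,\varepsilon^\mu)$ and $(a',\varepsilon')$ for $(a^{\mu'},\varepsilon^{\mu'})$.

### E.1 Moving uncertainty to one arm

**Lemma 6.** *Let $\beta\in\Delta^{K-1}$ and $\|e\|\le8\eta$. Suppose that $f=0$, or that $\mu$ does not want $j$ and $\|f\|\le8\eta\,|\beta_j-a_j|/\sqrt{w_j}$. Then*
$$U(\mu_\beta+e+f)\le U(\mu_a+e)+\varepsilon .$$

*Proof.* Put $z=f/(\beta_j-a_j)$, with $z=0$ if $f=0$. Define
$$\xi_i=\mu_i+e+(\mathbf 1\{i=j\}-a_j)z .$$
Then $\xi_a=\mu_a+e$ and $\xi_\beta=\mu_\beta+e+f$. For every $i$,
$$\sqrt{a_i}\,\|\xi_i-\mu_i\|\le\|e\|+\sqrt{a_j}\,\|z\|\le16\eta=\rho .$$
Hence $R_\xi(a)\le\varepsilon$, by the choice of $a$. ∎

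### E.2 Existence of a common safe arm

**Lemma 7.** *For every finite nonempty $\mathcal S\subseteq\mathcal C$, at least one of the following holds:*

1. *some arm is $3|\mathcal S|$-safe for every member of $\mathcal S$;*
2. *some minimizer of $\varepsilon^\mu$ over $\mathcal S$ wants no arm.*

*Proof.* We use induction on $|\mathcal S|$. Say that $\mu$ *defers* to $\mu'\ne\mu$ if $\mu'$ is anchored, $\varepsilon'\le\varepsilon$, and $a'$ is a $3$-substitute for $\mu$.

In that case, every $k$-substitute for $\mu'$ is a $(k+3)$-substitute for $\mu$. Removing $\mu$ also leaves the minimum in statement 2 unchanged. So if one member of $\mathcal S$ defers to another, we remove it and apply the induction hypothesis. Assume from now on that none does.

**Case 1: every member is anchored.** If all the mixtures $a^\mu$ coincide, one of the two statements is immediate. Otherwise, let $D\in(0,2]$ be their diameter in the norm $|\cdot|_w$, attained in coordinate $j$. We show that every member wants $j$, which gives statement 1.

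Suppose $\mu$ does not. One of the two members attaining the diameter, call it $\mu'$, has $|a'_j-a_j|\ge D\sqrt{w_j}/2$. Lemma 6 for $\mu$ with $\beta=a'$ therefore allows $\|f\|\le4\eta D$.

Put $v=a'-a$, so that $|v|_w\le D$, and let $\xi\in\mathcal C$. Taking $e=\xi_a-\mu_a$ and $f=\xi_v-\mu_v$ gives
$$U(\xi_{a'})\le U(\xi_a)+\varepsilon. \tag{16}$$
In the other direction,
$$U(\xi_a)\ \le\ U(\xi_a+\mu'_v)+\varepsilon'\ \le\ U(\xi_{a'}-\mu'_v)+\varepsilon+\varepsilon'\ \le\ U(\xi_{a'})+\varepsilon+2\varepsilon', \tag{17}$$
where

- the first step is Lemma 6 for $\mu'$, with $\beta=a$, $f=0$ and $e=\xi_a-\mu'_a$;
- the second step is Lemma 6 for $\mu$, with $\beta=a'$, $e=(\xi_a-\mu_a)+(\xi_v-\mu'_v)$ and $f=(\mu'_v-\xi_v)+(\mu'_v-\mu_v)$;
- the third step is Lemma 6 for $\mu'$, with $\beta=a$, $f=0$ and $e=\xi_{a'}-\mu'_{a'}$.

By (15), all these vectors satisfy $\|e\|\le4\eta$ and $\|f\|\le2\eta D$.

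If $\varepsilon'\le\varepsilon$, then (17) shows that $\mu$ defers to $\mu'$. Otherwise, (16) shows that $\mu'$ defers to $\mu$. Both contradict our assumption.

**Case 2: some member is not anchored.** Let $H^\mu=\max_{\|e\|\le2\eta}U(\mu_{a^\mu}+e)$. Choose $\mu'$ maximizing $H^{\mu'}$ among the unanchored members. Let $D=|a'|_w>2$ be attained in coordinate $j$. Since $D\sqrt{w_j}=a'_j\le1$, we have $w_j<1/4$ and $w_j<a_j'/4$. We show that $j$ is $2$-safe for every member $\mu$ that does not want it.

For such a $\mu$, we have $a_j'-a_j\ge\frac34D\sqrt{w_j}$, so Lemma 6 with $\beta=a'$ allows $\|f\|\le6\eta D$. Let $y$ be a point within $2\eta$ of $\mu'_{a'}$ with $U(y)=H^{\mu'}$. If $\|e\|\le6\eta$, then $f=y-\mu_{a'}-e$ has norm at most $\eta D+8\eta\le5\eta D$. Hence
$$H^{\mu'}\le U(\mu_a+e)+\varepsilon\qquad\text{whenever }\|e\|\le6\eta. \tag{18}$$

Now take $\xi\in\mathcal C$ with $\|\xi_a-\mu_a\|\le2\eta$. We claim that
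$$U(\xi_a)\le H^{\mu'}+\varepsilon. \tag{19}$$
If $\mu$ is unanchored, then $U(\xi_a)\le H^\mu\le H^{\mu'}$. Suppose $\mu$ is anchored. If $\varepsilon\le\varepsilon'$, then (18) would make $\mu'$ defer to $\mu$. So $\varepsilon'<\varepsilon$, and (19) follows from Lemma 6 for $\mu'$ with $\beta=a$, $f=0$ and $e=\xi_a-\mu'_a$, which has norm at most $2\eta$.

Put $\gamma=(1-1/D)a+a'/D$. Then $\gamma_j\ge\sqrt{w_j}\ge w_j$, and
$$\xi_\gamma=\Big(1-\frac1D\Big)(\mu_a+e)+\frac yD,\qquad\text{where }\ e=\xi_a-\mu_a+\frac{\xi_{a'}-y}{D-1}.$$
Here $\|e\|\le2\eta+\eta(D+2)/(D-1)\le6\eta$. Concavity, (18) and (19) give
$$U(\xi_\gamma)\ge H^{\mu'}-\varepsilon\ge U(\xi_a)-2\varepsilon .$$
Thus $\gamma$ is a $2$-substitute for $\mu$, and statement 1 holds. ∎

### E.3 The final mixture

By Lemma 3, with probability at least $1-1/T$ we have $\nu\in\mathcal C$ throughout. Work on this event.

When exploration stops, each arm $j$ fails to be $3(K+1)$-safe for some $\mu^j\in\mathcal C$. Apply Lemma 7 to $\{\nu,\mu^1,\dots,\mu^K\}$. Statement 1 fails, so some $\mu\in\mathcal C$ has $\varepsilon\le\varepsilon^\nu$ and $a\le w$.

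This $\mu$ is anchored, since $a_i\le\min\{1,w_i\}\le\sqrt{w_i}$. Moreover, every $\xi$ in the final set $\mathcal C$ has $\sqrt{a_i}\|\xi_i-\mu_i\|\le\rho$ for all $i$, and hence $R_\xi(a)\le\varepsilon$.

For each arm $j$, we now find a mixture $\gamma^j$ with $\gamma^j_j\ge Kn_j/T$ and
$$R_\xi(\gamma^j)\le(3K+4)\,\varepsilon\qquad\text{for all }\xi\text{ in the final set }\mathcal C .$$

- If $n_j\ge2$, take the substitute for $\mu$ that made $j$ safe at its last pull. Its $j$-th weight is at least $4K(n_j-1)/T$. The final confidence set is contained in the earlier one, and all its members satisfy the side condition in (3), so the bound holds.
- If $n_j=1$, move a fraction $K/T$ of $a$ to arm $j$. This costs at most $K/T\le K\varepsilon$.

The average of the $\gamma^j$ is feasible in step 3 and satisfies the same bound, by convexity. The chosen mixture therefore has $R_\nu\le(3K+4)\varepsilon^\nu$. Rounding and the failure event add at most $(K+1)/T\le(K+1)\varepsilon^\nu$. Finally, $4K+5\le7K$. ∎

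## F Proof of Theorem 5

Let $\delta=T^{-1/3}/20$, and let $\nu^\pm$ have means $(\frac38\pm\delta,\ \frac58\pm\delta)$. A mixture of Bernoulli arms with mean $u$ has value $h(u)$. The maximum of $h$ is $1/8$, attained on $[\frac18,\frac38]\cup[\frac58,1]$.

**Informed policies.** For $\nu^-$, always pull arm 1. Consider a Bernoulli alternative that changes this arm's mean by more than $\delta$. By Hoeffding's inequality, its total variation distance from $\nu^-$ after $T'$ pulls is at least $1-2e^{-T'\delta^2/2}$. This exceeds $1/2$, because $T'\delta^2\ge3$.

Every admissible alternative therefore has its first mean in $[\frac38-2\delta,\frac38]$, where arm 1 is optimal. So $\mathfrak L_{\nu^-}(T')=0$. For $\nu^+$, use arm 2 in the same way.

**Arbitrary policies.** Under $\nu^-$, giving arm 2 weight at least $8\delta$ puts the mixture's mean in $[\frac38+\delta,\frac58-\delta]$, which costs at least $\delta$. The same holds for arm 1 under $\nu^+$.

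Let $k=\lceil16\delta T\rceil\le\min\{T,2T^{2/3}\}$. Let $E$ be the event that arm 2 receives at least half of the first $k$ pulls. Then
$$\mathfrak R^\pi_{\nu^-}(T)+\mathfrak R^\pi_{\nu^+}(T)\ge\delta\big(\mathbb P^\pi_{\nu^-}(E)+\mathbb P^\pi_{\nu^+}(E^c)\big).$$
Each pull contributes Kullback–Leibler divergence at most $20\delta^2$, so the first $k$ pulls contribute at most $1/10$. By Pinsker's inequality, the bracket is at least $1/2$. One of the two regrets is therefore at least $\delta/4$. ∎

## G Specializing the Results

**Two arms.** Label the arms so that $t^\star=\alpha_2^\star\le1/2$. Let $[\underline t,\overline t]$ be the range of the second weight on $G_\varepsilon$. We have
$$\big(\sqrt{\overline t}-\sqrt{\underline t}\big)^2\asymp\frac{(\overline t-\underline t)^2}{\overline t}.$$
The corresponding quantity for arm 1 is at most $2(\overline t-\underline t)^2$, and $\sigma_1\le1/2$. So when $\sigma_2\asymp1$,
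$$N_\nu(\varepsilon)\asymp\frac{(\overline t-\underline t)^2}{\overline t\,\varepsilon^2}.$$

Suppose $R(t)\asymp|t-t^\star|^r$. Then $N_\nu(\varepsilon)\asymp\varepsilon^{1/r-2}$ if $t^\star=0$, and $N_\nu(\varepsilon)\asymp\varepsilon^{2/r-2}$ for a fixed $t^\star>0$. Solving $N_\nu(\varepsilon)=T$ gives rows 3 and 4 of Table 1.

For Gini deviation there are two cases.

- If $V'(0)\le0$, then $R(t)=\delta t+\Gamma t^2$. So $\underline t=0$ and $\overline t\asymp\min\{1,\varepsilon/\delta,\sqrt{\varepsilon/\Gamma}\}$.
- If $V'(0)>0$, then $t^\star=\delta/(2\Gamma)$ and $R(t)=\Gamma(t-t^\star)^2$. With $s=\sqrt{\varepsilon/\Gamma}$, we get $(\overline t-\underline t)^2/\overline t\asymp\min\{1,s,s^2/t^\star\}$.

In both cases,
$$N_\nu(\varepsilon)\asymp\min\big\{\varepsilon^{-2},\ (\delta\varepsilon)^{-1},\ \Gamma^{-1/2}\varepsilon^{-3/2}\big\}.$$
This gives row 2. The same calculation with $\Gamma=0$ gives row 1.

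**Bernoulli means on both sides of $1/2$.** For Gini deviation, $\phi^\star=0$. Hence $N_\nu\equiv0$, and Theorem 2 gives regret $O(K^3\ell/T)$.

For mean-median deviation, $h(u)=\frac12-|u-\frac12|$. Choosing $a=\alpha^\star$ in Definition 4 gives $\mathfrak D_\nu(\rho)\le\sqrt K\rho$. Conversely, let $\rho$ be small enough that shifting all the means by $\pm\rho$ leaves $1/2$ attainable. One of these two shifts costs any given mixture at least $\rho$, so $\mathfrak D_\nu(\rho)\ge\rho$. Theorems 3 and 4 now give the last row.
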